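# Multidimensional Isotonic Regression via Sorting and Graph Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler, self-contained proof of Stout's time bounds for exact $L_1$, $L_2$ and $L_\infty$ isotonic regression of $n$ points in $d$-dimensional space. The main simplification is for strict $L_\infty$ regression, where one greedy pass determines which points have regression values above a given threshold. This removes the need for a representation of the transitive closure and for convex hulls that support deletion. A single family of sorted lists then serves every metric. All of the algorithms are deterministic and accept arbitrary real data, and the bound for unweighted $L_1$ regression improves by a factor of $\log n$.

**Keywords:** isotonic regression, multidimensional ordering, partitioning, strict $L_\infty$ regression, greedy algorithm

## 1 Introduction

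Let $V$ be a set of $n$ points in $d$-dimensional space, $d\ge2$. Write $u\preceq v$ when $u_i\le v_i$ in every coordinate, and $u\prec v$ when also $u\neq v$. A function $g$ on $V$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Given values $f$ and weights $w\ge0$, an *$L_p$ isotonic regression* is an isotonic $g$ minimizing $\sum_v w(v)|f(v)-g(v)|^p$ for $p=1,2$, or $\max_v w(v)|f(v)-g(v)|$ for $p=\infty$.

The main result of Stout [15] is the following set of time bounds, stated as Theorems 3, 4 and 7 in the preprint of that paper. We keep his theorem numbers. The named $L_\infty$ regressions are defined in Section 5.

| Theorem | Regression | Time |
|---|---|---|
| 3 | weighted $L_1$ | $O(n^2\log^d n)$ |
| 3 | weighted $L_2$ | $O(n^3\log^d n)$ |
| 4 | unweighted $L_1$ | $O(n^{1.5}\log^{d+1}n)$ |
| 7 a) | unweighted Basic, Prefix | $O(n\log^{d-1}n)$ |
| 7 b) | Prefix, Min, Max | $O(n\log^d n)$ |
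| 7 c) | Strict | $O(n\log^{d+1}n)$ |

We prove all of them for every $d\ge 2$. The only external result used, beyond elementary facts about sorting, search trees and shortest paths, is the Hopcroft–Karp matching algorithm. Throughout, $d$ is a constant, operations on real numbers take unit time, and times are worst case.

Section 2 reviews earlier work and proves a splitting lemma, and Section 3 builds the lists. Section 4 treats $L_1$ and $L_2$, and Section 5 treats $L_\infty$. Section 6 notes a consequence for arbitrary directed acyclic graphs (dags).

## 2 Background

The proof in [15] constructs two "rendezvous" dags by means of nested trees and then draws on several other papers. Weighted $L_1$ adapts the flow algorithm of Angelov et al. [3]. The $L_2$ and unweighted $L_1$ results use the partitioning theorems of [14], and Min and Max use the parametric search of [17]. Strict needs the most: the algorithm and correctness proof of [13], a priority queue of rendezvous vertices, and a lemma of [17] based on the semi-dynamic convex hulls of Hershberger and Suri [7]. None of these results is assumed here.

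Later work has concentrated on speed. Min and Max can be found faster [10, 16]. The parametric flow algorithm of Hochbaum and Queyranne [8] brings $L_2$ down to $n^2$ times a polylogarithmic factor, and recent maximum flow algorithms, designed for integer capacities, have been applied to $L_1$ [18]. Cabello et al. [5] solve related flow problems with real weights using dynamic trees. We do not reprove these results.

Several of our ingredients are borrowed. The lists are essentially Stout's rendezvous lines [16], a form of Bentley's multidimensional divide-and-conquer [4]. Lemma 5 specializes Orlin's scaling algorithm [12], in the contraction-free form of [1]. Lemma 6 uses the implicit matching technique of Efrat, Itai and Katz [6]. Section 5.1 keeps the envelope argument of [15].

The treatment of Strict appears to be new. It combines partitioning with two known ideas: high powers of the weights turn a cut problem into a greedy one [2], and lines can be sorted at an unknown abscissa by testing weighted medians of their crossings [11].

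The following lemma is a version of the standard partitioning principle; see [8, 14]. Give each point a convex function $\varphi_v$, and let the *cost* of $g$ on $S\subseteq V$ be $\sum_{v\in S}\varphi_v(g(v))$. The problem $(S,[a,b])$ asks for a cheapest isotonic function on $S$ with values in $[a,b]$. Fix a threshold $t$, let $-c(v)$ be a subgradient of $\varphi_v$ at $t$, and put $c(W)=\sum_{v\in W}c(v)$. An *upper set* of $S$ is a subset closed under taking successors in $S$. It is *heaviest* if it maximizes $c$ among upper sets.

**Lemma 1** *Let $U$ be a heaviest upper set of $S$. Replacing an isotonic $g$ on $U$ by $\max(g,t)$, or an isotonic $g$ on $S\setminus U$ by $\min(g,t)$, does not increase its cost. Consequently:*

*a) If $a\le t\le b$, solutions of $(S\setminus U,[a,t])$ and $(U,[t,b])$ together solve $(S,[a,b])$.*

*b) If each $\varphi_v(y)$ is a positive multiple of $|f(v)-y|^p$, where $1<p<\infty$, then the regression of $U$ is $\ge t$, the regression of $S\setminus U$ is $\le t$, and together they form the regression of $S$.*

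*Proof:* If $W$ is an upper set of $S\setminus U$, then $U\cup W$ is an upper set of $S$, so $c(W)\le0$. Convexity gives $\varphi_v(t)-\varphi_v(y)\le c(v)(y-t)$. Hence on $S\setminus U$ the replacement changes the cost by at most
$$\sum_{v\in S\setminus U}c(v)\max\{g(v)-t,\,0\}=\int_t^\infty c(\{v\in S\setminus U: g(v)>s\})\,ds\le 0 .$$
The argument on $U$ is symmetric. In b), regressions are unique by strict convexity, so the replacements leave them unchanged. In both a) and b) the combined function is therefore isotonic, and on each of the two parts it costs no more than any competitor. $\square$

## 3 Multidimensional Ordering

**Proposition 2** *In $O(n\log^{d-1}n)$ time one can construct lists of points of $V$, with each entry labeled as a sender or a receiver, such that*

- *every point has $O(\log^{d-1}n)$ entries, and*
- *$u\prec v$ iff some list has $u$ as a sender and, later, $v$ as a receiver.*

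*Proof:* In each dimension rank the points $0,\dots,n-1$ by that coordinate, breaking ties lexicographically. Then $u\prec v$ iff all $d$ ranks of $u$ are smaller than those of $v$. Write ranks with $\lceil\lg n\rceil$ bits. One rank is smaller than another iff, for some string $\sigma$, the first begins with $\sigma0$ and the second with $\sigma1$.

The list named $(\sigma_2,\dots,\sigma_d)$ has as senders the points whose $i$th rank begins with $\sigma_i0$ for every $i\ge2$. Its receivers are the points whose $i$th rank begins with $\sigma_i1$ for every $i\ge 2$. It is ordered by first rank. This gives the second property.

There are $\lceil\lg n\rceil^{d-1}$ choices for the lengths of the $\sigma_i$. For each choice a point lies in at most one list, and one radix sort produces all the nonempty lists in $O(n)$ time. $\square$

To obtain a dag $G(V)$, turn each list into a directed path of new vertices. Add an edge from each point to each of its sender entries, and from each receiver entry to its point. This dag has size $O(n\log^{d-1}n)$, and it has a path from point $u$ to point $v$ iff $u\preceq v$. For a subset $S$ we build $G(S)$ afresh.

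For any function $h$ on $V$, a pass through $G(V)$ in topological order, or in its reverse, computes
$$\max_{u\preceq v}h(u)\qquad\text{or}\qquad\min_{u\succeq v}h(u)\tag{1}$$
for all $v$ in $O(n\log^{d-1}n)$ time.

Such a pass also extends an isotonic function from a subset of $V$ to all of $G(V)$. Give each vertex the largest value among its predecessors in the subset, or the smallest value overall if it has none. Points of weight zero can be set aside and filled in this way, so from now on all weights are positive.

## 4 $L_1$ and $L_2$ Isotonic Regression

Both theorems of this section reduce to problems with a linear objective, which are solved in Lemmas 5 and 6.

**Theorem 3** *For weighted data on $V$, an $L_1$ isotonic regression can be computed in $O(n^2\log^dn)$ time, and the $L_2$ isotonic regression in $O(n^3\log^dn)$ time.*

*Proof:* For $L_1$ we may restrict all values to $[\min f,\max f]$. For each point $v$, add to $G(V)$ a vertex $v'$, an edge $(v',v)$, and the bound $g(v')\le f(v)$. Use Lemma 5 to maximize $\sum_v w(v)\,(2g(v')-g(v))$. At an optimum $g(v')=\min\{f(v),g(v)\}$, so the term for $v$ equals $w(v)f(v)-w(v)|f(v)-g(v)|$. Thus $g$ is an $L_1$ regression on $V$. Here $k=2n$ and $M=O(n\log^{d-1}n)$, which gives the stated time.

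For $L_2$ on a set $S$, let $t$ be the weighted average of its data and let $c(v)=2w(v)(f(v)-t)$, so that $c(S)=0$. Lemma 5, applied to $G(S)$ with coefficients $c$ and bounds 0 and 1, yields the indicator of a heaviest upper set $U$. If $c(U)=0$, then both $\emptyset$ and $S$ are heaviest, and Lemma 1 b) shows that the regression is the constant $t$. Otherwise $U$ is a nonempty proper subset, and we recurse on $U$ and $S\setminus U$. Lemma 5 is used fewer than $2n$ times. $\square$

**Theorem 4** *For unweighted data on $V$, an $L_1$ isotonic regression can be computed in $O(n^{1.5}\log^{d}n)$ time.*

*Proof:* Start from $(V,[a,b])$, where $a<b$ and the interval contains all the data values. Consider a subproblem $(S,[a,b])$. If $S$ has data values in $(a,b)$, let $t$ be a median of them. Put $c(v)=1$ if $f(v)>t$ and $c(v)=-1$ otherwise, and split by Lemma 1 a). Each part has at most half as many data values strictly inside its interval, so the recursion has depth $O(\log n)$.

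If $S$ has no data values in $(a,b)$, put $c(v)=1$ if $f(v)\ge b$ and $c(v)=-1$ otherwise. This choice of $c$ is valid at both $t=a$ and $t=b$. By Lemma 1, a solution is $b$ on a heaviest upper set and $a$ elsewhere.

The sets at any one depth are disjoint, so by Lemma 6 each depth takes $O(n^{1.5}\log^{d-1}n)$ time. $\square$

**Lemma 5** *Let a dag have $M$ vertices and edges in total. Give each vertex $i$ bounds $\mathrm{lo}(i)\le\mathrm{hi}(i)$ and a real coefficient $\beta(i)$, with at most $k$ coefficients nonzero, $1\le k\le M$. Suppose some isotonic function obeys the bounds. Then one that maximizes $\sum_i\beta(i)g(i)$, and whose values all occur among the bounds, can be found in $O(kM\log M)$ time.*

*Proof:* Give the edges length 0. Add a root $\rho$, and for each $i$ add an edge $(i,\rho)$ of length $\mathrm{hi}(i)$ and an edge $(\rho,i)$ of length $-\mathrm{lo}(i)$. With $g(\rho)=0$, the constraints say that $g(i)-g(j)\le\mathrm{len}(i,j)$ on every edge.

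For a flow $x\ge0$ on the edges, the *imbalance* at $i\ne\rho$ is $r(i)=\beta(i)-\mathrm{outflow}(i)+\mathrm{inflow}(i)$, and we set $r(\rho)=0$. The *residual graph* contains all the edges, together with the reversals, at negated length, of those with positive flow.

It suffices to find a flow with $r=0$ and no negative residual cycle. For such a flow, every feasible $g$ satisfies
$$\sum_i\beta(i)g(i)=\sum_{(i,j)}x(i,j)\,(g(i)-g(j))\le\sum_{(i,j)}x(i,j)\,\mathrm{len}(i,j).$$
Taking $g(i)$ to be the residual distance from $i$ to $\rho$ is feasible and gives equality.

Only edges at $\rho$ have nonzero length. So each such distance is one of the bounds, and a shortest path to or from $\rho$ is found by a single $O(M)$ graph search. All distances to $\rho$ are found in $O(M\log M)$ time by searching backwards from the residual edges into $\rho$, shortest first.

*The algorithm.* Start with $x=0$, which has no negative residual cycle because the constraints are feasible, and with $\Delta=\max|\beta|$. Call $\rho$ and the vertices with $\beta\ne0$ *terminals*. Only terminals will ever have an imbalance. While $r\ne0$ we run a phase, at the start of which

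$$\Delta/2<\max|r|\le\Delta,\ \text{ and each edge's flow is a multiple of }\Delta\text{ or is at least }4k\Delta.\tag{2}$$

Edges with flow at least $4k\Delta$ at this moment are *abundant*. The connected components they form, ignoring direction and including isolated vertices, are *clusters*. A phase has three steps.

1. In each cluster containing a terminal, adjust the flow on a spanning tree of abundant edges to move all imbalance to one terminal. Use $\rho$ if it is in the cluster, in which case the imbalance disappears.
2. While some $|r(i)|>\Delta/2$, *augment*: send $\Delta$ along a shortest simple residual path from $i$ to $\rho$ if $r(i)>0$, and from $\rho$ to $i$ otherwise.
3. Let $\mu=\max|r|$, and stop if $\mu=0$. If $\mu\le\Delta/(4k)$, set $\Delta=\mu$. Otherwise halve $\Delta$ until $\Delta/2<\mu$.

Step 1 changes each flow by at most $k\Delta$. A terminal that has collected $j$ nonzero imbalances needs at most $j$ augmentations, so step 2 also changes each flow by at most $k\Delta$. Abundant edges therefore keep flow at least $2k\Delta$, and the other flows remain multiples of $\Delta$. In particular, every positive flow is at least $\Delta$, so no augmentation makes a flow negative.

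Step 3 at least halves $\Delta$, so abundant edges stay abundant. It also restores (2), since in its first case every edge with positive flow becomes abundant.

No negative cycle appears. Step 1 leaves the residual graph unchanged. An augmentation only adds reversals of shortest-path edges, and these satisfy the triangle inequalities for the current distances with equality.

*The time.* Call the set of terminals in a cluster, if nonempty, a *group*. Groups begin as singletons and only merge, so $O(k)$ different groups ever occur. After a phase, each group has at most one nonzero imbalance. A group just formed from $j$ groups thus needs at most $j$ augmentations, for a total of $O(k)$ over all merges.

A group $K$ that is unchanged in a phase needs at most one augmentation. Suppose it needs one. Then $\rho\notin K$, and its imbalance $r$ at the start of the phase satisfies $\Delta/2<|r|\le\Delta$. Let $\beta(K)$ be the sum of its coefficients. We estimate $\beta(K)-r$ in two ways.

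- It is the net flow out of the cluster that contained $K$ in the previous phase, or is 0 in the first phase. So it is a multiple of the previous scale, which is at least $2\Delta$. Hence $|\beta(K)|\ge|r|$.
- It is the net flow out of the current cluster of $K$. This is carried by at most $2M$ edges, none abundant, so its absolute value is at most $8kM\Delta$.

Thus $\Delta/2<|\beta(K)|\le9kM\Delta$. For a given $K$ this holds in only $O(\log M)$ phases, so there are $O(k\log M)$ augmentations in all. By (2), every phase merges groups or augments. Each augmentation takes $O(M)$ time, as does the remainder of each phase. $\square$

**Lemma 6** *If $|S|=k$ and $c$ has values $\pm1$, a heaviest upper set of $S$ can be found in $O(k^{1.5}\log^{d-1}k)$ time.*

*Proof:* Let $P$ and $Q$ be the points with $c=1$ and $c=-1$, and join $u\in P$ to $v\in Q$ when $u\prec v$. Take a maximum matching, of size $\mu$. A matched pair contributes at most 0 to an upper set, so no upper set has $c$ greater than $|P|-\mu$.

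Let $Z$ be the set reached by alternating paths from the unmatched points of $P$. It contains no unmatched point of $Q$, and it contains both or neither of each matched pair, so $c(Z)=|P|-\mu$. It also contains every neighbor of $Z\cap P$. The upper set generated by $Z\cap P$, which can be computed by (1), therefore has $c\ge c(Z)$ and is heaviest.

Hopcroft and Karp [9] find a maximum matching in $O(\sqrt k)$ phases. A phase is a breadth-first search that arranges the points in layers, followed by a depth-first search that moves only from one layer to the next. Each search visits a point at most once, and the last breadth-first search gives $Z$. Apart from $O(k)$ work, a search makes $O(k)$ requests of the following form: given $u\in P$, return an unvisited neighbor or report that there is none.

To answer these, build the lists of Proposition 2. Keep each list's receivers from $Q$ on a stack, with the last one on top. In each list where $u$ is a sender, pop visited points and test whether the top comes after $u$. An entry is popped at most once, so the whole search takes $O(k\log^{d-1}k)$ time. For the depth-first search, build separate lists for each layer of $P$ together with the following layer of $Q$. These sets are disjoint, so the same bound holds. $\square$

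## 5 $L_\infty$ Isotonic Regression

There are usually many $L_\infty$ regressions, and [15] considers five. Let
$$\mathrm{wmean}(u,v)=\frac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)},\qquad \mathrm{err}(u,v)=\frac{f(u)-f(v)}{1/w(u)+1/w(v)}.$$

- Min and Max are the pointwise smallest and largest $L_\infty$ regressions.
- $\mathrm{Basic}(x)=\mathrm{wmean}(u,v)$, where $u\preceq x\preceq v$ are chosen to maximize $\mathrm{err}(u,v)$.
- $\mathrm{Prefix}(x)=\min_{v\succeq x}\mathrm{pre}(v)$, where $\mathrm{pre}(v)=\max_{u\preceq v}\mathrm{wmean}(u,v)$.
- Strict is $\lim_{p\to\infty}g_p$, where $g_p$ is the isotonic function minimizing $\sum_v(w(v)|f(v)-g(v)|)^p$.

In the last definition the weights are inside the power, as in [10], since otherwise they would vanish in the limit. The existence of the limit will follow from our proof.

**Theorem 7** *For data on $V$ one can compute*

*a) Basic and Prefix in $O(n\log^{d-1}n)$ time when the data is unweighted;*

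*b) Prefix, Min and Max in $O(n\log^dn)$ time;*

*c) Strict in $O(n\log^{d+1}n)$ time.*

Parts a) and b) are proved in Section 5.1, and part c) in Section 5.2.

### 5.1 Prefix, Min, Max and Basic

*Proof of Theorem 7 a) and b):* Let
$$\epsilon=\max_{u\preceq v}\mathrm{err}(u,v)=\max_v w(v)\,(\mathrm{pre}(v)-f(v)).$$
An isotonic function with error $\delta$ forces $f(u)-\delta/w(u)\le f(v)+\delta/w(v)$ whenever $u\preceq v$, so $\delta\ge\epsilon$. On the other hand, whenever $u\preceq v$,
$$f(u)-\epsilon/w(u)\le\mathrm{wmean}(u,v)\le f(v)+\epsilon/w(v).$$
Hence Prefix has error $\epsilon$, which is optimal, and
$$\mathrm{Min}(v)=\max_{u\preceq v}\,\bigl(f(u)-\epsilon/w(u)\bigr),\qquad \mathrm{Max}(v)=\min_{u\succeq v}\,\bigl(f(u)+\epsilon/w(u)\bigr).$$
Once pre is known, all three are given by (1).

For unweighted data, $\mathrm{pre}(v)=\tfrac12\bigl(f(v)+\max_{u\preceq v}f(u)\bigr)$ and $\mathrm{Basic}=\tfrac12(\mathrm{Min}+\mathrm{Max})$. This proves a).

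For weighted data, scan each list of Proposition 2, maintaining the upper envelope $E(t)$ of the lines $w(u)(f(u)-t)$ for the senders $u$ seen so far. At a receiver $v$, the largest $\mathrm{wmean}(u,v)$ over these senders is the root of the decreasing function $E(t)-w(v)(t-f(v))$. So $\mathrm{pre}(v)$ is the maximum of $f(v)$ and the roots found for $v$.

Keep the envelope in a balanced search tree ordered by slope. A root is found by one search. A new line is discarded if its two neighbors hide it, and otherwise it is inserted and the neighbors it hides are removed. A line is removed at most once, so each entry takes $O(\log n)$ amortized time. This proves b). $\square$

### 5.2 Strict $L_\infty$ Isotonic Regression

Associate with each point $v$ the two lines $\pm w(v)(f(v)-t)$, and let $e_v(t)=w(v)|f(v)-t|$. Call $t$ *regular* for $S$ if no two different lines of points of $S$ meet at $t$. In that case no data value of $S$ equals $t$, and $e_u(t)=e_v(t)$ only if $u$ and $v$ have the same value and weight.

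```
for each v in S, in decreasing order of e_v(t) (ties in a fixed order)
    if v is unmarked then
        if f(v) > t then mark v and all its successors high
        else mark v and all its predecessors low
return the set U of high points
```
**Algorithm A:** Splitting $S$ at a regular threshold $t$

An unmarked point has no low successor and no high predecessor, so marks never conflict and $U$ is an upper set. Marks are spread through $G(S)$ by searches that stop at marked vertices. Including the sort and the construction of $G(S)$, the time is $O(|S|\log^{d-1}n)$.

For example, take a chain $v_1\prec v_2\prec v_3\prec v_4$ with values $(5,1,4,2)$ and weights $(1,3,2,1)$. At $t=2.5$ the errors are $(2.5,\,4.5,\,3,\,0.5)$. First $v_2$ marks itself and $v_1$ low, and then $v_3$ marks itself and $v_4$ high. This agrees with Strict, which is $(2,2,\frac{10}3,\frac{10}3)$.

**Lemma 8** *Let $t$ be regular for $S$, and let $\varphi_v(y)=e_v(y)^p$. For all large $p$, Algorithm A returns a heaviest upper set of $S$.*

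*Proof:* Here $c(v)=\pm p\,w(v)\,e_v(t)^{p-1}$, with the sign of $f(v)-t$. Take $p$ so large that each $|c(v)|$ exceeds the sum of $|c(x)|$ over all $x$ with $e_x(t)<e_v(t)$. Suppose a heaviest upper set $W$ differs from $U$, and let $v$ be the first point, in the algorithm's order, at which they differ.

Say $v\in U\setminus W$. No earlier point marked $v$, for that point would lie in $W$ and would force $v\in W$. So $v$ marked itself, and $c(v)>0$. Add $v$ and all its successors to $W$. The added points lie in $U\setminus W$, so none is earlier than $v$. By regularity, each added $x$ with $c(x)<0$ has $e_x(t)<e_v(t)$. Thus $c(W)$ increases, a contradiction. The case $v\in W\setminus U$ is symmetric, removing $v$ and its predecessors. $\square$

*Proof of Theorem 7 c):* We maintain a partition of $V$ into *blocks* $(S,[a,b])$, $a<b$, with two properties:

- for all large $p$, the restriction of $g_p$ to $S$ is the $L_p$ regression of $S$ alone;
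- for $v\in S$, every limit point of $g_p(v)$ as $p\to\infty$ lies in $[a,b]$.

Initially $S=V$ and the interval contains all the data values.

A block can be split at any $t\in(a,b)$. Every $s$ slightly greater than $t$ is regular and gives the same set $U$ in Algorithm A. We compute this set by sorting on $e_v(t)$, breaking ties by the slope of $e_v$ to the right of $t$. Lemmas 8 and 1 b), applied at each such $s$, show that $(S\setminus U,[a,t])$ and $(U,[t,b])$ are blocks. Empty blocks are discarded.

A *crossing* of a block is a pair of different lines of its points that meet at an abscissa in $(a,b)$. If a block has no crossings, then every $s\in(a,b)$ is regular and gives the same $U$. The same two lemmas then show that $g_p\to b$ on $U$ and $g_p\to a$ on $S\setminus U$.

In a *round*, every block is split at most once, which takes $O(n\log^{d-1}n)$ time in total. It remains to eliminate all crossings in $O(\log^2n)$ rounds, spending $O(n\log n)$ time per round on choosing thresholds. We follow the pattern of merge sort.

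Number the lines $0,\dots,2n-1$. Within a block, a *$j$-bundle* consists of the lines whose numbers $i$ share a value of $\lfloor i/2^j\rfloor$. Stage $j$, for $j=1,\dots,\lceil\lg 2n\rceil$, eliminates the crossings inside $j$-bundles. Splitting never creates a crossing. So during stage $j$ each $j$-bundle is the union of two $(j-1)$-bundles $A$ and $B$, possibly empty, neither of which has a crossing inside it.

Sort $B$ from bottom to top at the midpoint of $[a,b]$. This order is valid on the whole interval. For a line $\lambda\in A$, the lines of $B$ strictly below $\lambda$ at $a$ form a prefix, and those strictly above it at $b$ form a suffix. The lines that cross $\lambda$ upwards are therefore a contiguous *run* of $B$. Their crossing abscissas are monotone along the run, since a higher line crosses no later. The lines that cross $\lambda$ downwards form a run in the same way. Binary searches thus give the size and median abscissa of every run in the block in $O(|S|\log n)$ total time.

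If the block has a nonempty run, split it at the weighted median $t$ of these medians, weighting each by the size of its run. At least a quarter of the block's crossings inside $j$-bundles have abscissa $\le t$, and at least a quarter have abscissa $\ge t$. So each new block keeps at most three quarters of them. There are $O(n^2)$ at the start, so each of the $O(\log n)$ stages ends after $O(\log n)$ rounds. $\square$

## 6 Final Comments

Section 5.2 uses the geometry only to obtain a small dag. In an arbitrary dag with $n$ vertices and $m$ edges, a block contains every vertex lying between two of its members, so Algorithm A can run on the subgraph that the block induces. A round then takes $O(m+n\log n)$ time, and Strict is found deterministically in $O((m+n\log n)\log^2n)$ time. The earlier algorithms we know of for this problem either construct the transitive closure [13] or take $O(nm)$ expected time [10].

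Weighted Prefix is now the only $L_\infty$ regression in Theorem 7 whose algorithm needs the lists themselves rather than just a sparse dag. We do not know whether it too can be computed in nearly linear time on arbitrary dags.
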